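# A Square-Root Law for Tensor Recovery from Consecutive Frames by the Tubal Nuclear Norm and Its L1-L2 Variant

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex variants of the Tubal Nuclear Norm (TNN) are designed to reduce its bias. We determine what this bias costs in forecasting, where the first $K$ frontal slices of a $d_1\times d_2\times n$ tensor are observed without noise. If singular vectors at nearby frequencies are almost orthogonal, the least $K$ for which TNN is exact equals the spread of a Pick matrix, up to explicit error terms. For tubal rank $r$ and Haar singular vectors, put $\rho=(r+\log n)(1/d_1+1/d_2)$ and suppose $\rho\to0$ and $n\sqrt\rho\to\infty$. Then TNN needs order $n\sqrt\rho$ slices, although $O(n\rho+1)$ slices determine the tensor. The constant is $1/\pi$ when $r=o(\log n)$. It lies between $1$ and $2/\sqrt3$ when $r/\log n\to\infty$, and in that case no convex orthogonally invariant regularizer has a constant below $1$. For Gaussian factors and $0\le\alpha\le\sqrt{rn}$, the $l_1-\alpha l_2$ metric multiplies the threshold for *local* optimality by $1-\alpha/\sqrt{rn}$, to first order and up to $O(n\rho+1)$ slices.

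## 1 Introduction

Low-rank models allow a tensor to be recovered from far fewer observations than it has entries. In the framework of the tensor Singular Value Decomposition (t-SVD) [Kilmer *et al.*, 2013], a $d_1\times d_2\times n$ tensor of tubal rank $r$ has $r(d_1+d_2-r)n$ Degrees of Freedom (DoF), and TNN is the standard convex regularizer. TNN shrinks large singular values as strongly as small ones. Following [Lou and Yan, 2018], [Wang *et al.*, 2020] reduce this bias by subtracting a multiple of the Frobenius norm, and they prove stable recovery under a restricted isometry condition. This leaves open how many observations the bias costs.

For random designs the cost is small. TNN succeeds with about three Gaussian measurements per DoF [Lu *et al.*, 2018]. For incoherent tensors with random entries it loses only logarithmic factors [Zhang and Aeron, 2017; Lu *et al.*, 2018], and for incoherent square matrices it is order-optimal [Hariri, 2026].

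We study forecasting: the first $K$ frontal slices, or frames, are observed and all later frames are missing. The guarantees above do not cover this design, and the convex forecasting guarantee of [Liu and Zhang, 2023] requires most of the data to be observed. In the Fourier domain the problem is super-resolution with matrix coefficients. The convex theory for signed scalar and vector coefficients requires frequencies to be separated by order $1/K$ [Candès and Fernandez-Granda, 2014; Yang and Xie, 2016]. For scalars this order is necessary in the worst case [Ferreira Da Costa and Dai, 2018]. When all $n$ frequencies are active, it means that $K$ is of order $n$.

We show that TNN forecasts a random low-tubal-rank tensor exactly from a vanishing fraction of its frames. For $\log n\le r\ll\min\{d_1,d_2\}$ and sufficiently long tensors, the critical fraction has the order of the *square root* of the DoF fraction. The square root is caused by the bias, and the $l_1-\alpha l_2$ metric can remove it at the level of local optimality. The model is defined in §3 and the results are stated in §4. The deterministic analysis is in §5, and random tensors are treated in §6.

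Several tools are classical. Pick matrices and degree-one inner factors come from boundary interpolation [Ball *et al.*, 1990]. Lemma 1 adapts the large sieve, which [Moitra, 2015] applied to super-resolution. Lemma 2 is the subspace argument of [Ho and Kalman, 1966; Schmidt, 1986]. The new step is a pair of matching bounds on the degree of a contractive polynomial interpolant (Lemmas 5 and 6).

## 2 Notations and Preliminaries on t-SVD

Table 1 lists the main notation. Absolute constants are denoted by $C,C_0,C_1$, and $C$ may change between occurrences.

Table 1: Notation

| Notation | Description | Notation | Description |
|---|---|---|---|
| $\mathcal L^{(t)}$ | frame $t$, $0\le t<n$ | $z_k$ | node $e^{-2\pi ik/n}$ |
| $\Vert M\Vert$ | spectral norm | $\Vert M\Vert_*$ | nuclear norm |
| $Q(z)=\sum_tQ_tz^t$ | matrix polynomial | $\Vert Q\Vert_\infty$ | maximum of $\Vert Q(z)\Vert$ on the unit circle |

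**Definition 1** ([Kilmer *et al.*, 2013]). *The Fourier slices of $\mathcal L\in\mathbb R^{d_1\times d_2\times n}$ are $X_k=\sum_t\mathcal L^{(t)}z_k^t$, $0\le k<n$. The t-product $*$ multiplies corresponding Fourier slices. A tensor is orthogonal if these slices are unitary. The tubal rank is $\max_k\operatorname{rank}X_k$.*

**Definition 2** ([Wang *et al.*, 2020]). *Let $\boldsymbol\sigma$ list the singular values of all Fourier slices. The $l_1-\alpha l_2$ metric is*
$$f_\alpha(\mathcal L)=\tfrac1n\big(\|\boldsymbol\sigma\|_1-\alpha\|\boldsymbol\sigma\|_2\big).$$
*TNN is $f_0$.*

Besides Gaussian concentration, we use five known facts.

**(F1)** (Bernstein's inequality.) If $\deg Q<K$, then $Q^\circ(z)=\sum_t(t-\frac{K-1}2)Q_tz^t$ satisfies $\|Q^\circ\|_\infty\le\frac K2\|Q\|_\infty$. Hence $Q$ is $K\|Q\|_\infty$-Lipschitz in the angle, and $(1-\pi K/n)\|Q\|_\infty\le\max_k\|Q(z_k)\|$.

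**(F2)** Finite sections of the block matrices $[Q_{s+t}]$ and $[Q_{t-s}]$ have norm at most $\|Q\|_\infty$.

**(F3)** (Selberg's functions [Vaaler, 1985] and Poisson summation.) For integers $t,m\ge1$ there are summable real sequences $g_-\le\mathbf 1_{\{0,\dots,t-1\}}\le g_+$ with $\sum_sg_\pm(s)=t\pm2m$ and $\sum_sg_\pm(s)e^{is\vartheta}=0$ for $\pi/m\le|\vartheta|\le\pi$.

**(F4)** ([Davidson and Szarek, 2001].) Let $\Gamma$ be $d\times p$ with i.i.d. $N(0,1/d)$ entries. With probability at least $1-2e^{-u^2/2}$, all eigenvalues of $(\Gamma^\top\Gamma)^{1/2}$ are within $(\sqrt p+u)/\sqrt d$ of $1$.

**(F5)** ([Bandeira *et al.*, 2023].) Let $Y$ be a centered Hermitian Gaussian matrix of size $p$. Put $s^2=\|\mathbb EY^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. Then $\mathbb E\|Y\|\le2s+C\sqrt{vs}\,(\log p)^{3/4}$.

## 3 The Model for Tensor Forecasting

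### 3.1 The Estimator

Given the first $K\le n$ frames of $\mathcal L^*\ne0$, we consider
$$\min_{\mathcal L}f_\alpha(\mathcal L)\quad\text{s.t.}\quad\mathcal L^{(t)}=\mathcal L^{*(t)},\quad0\le t<K.\tag{1}$$
This is the estimator of [Wang *et al.*, 2020] at noise level zero. Let $K^\star$ be the least $K$ for which $\mathcal L^*$ is the unique solution when $\alpha=0$.

From now on, $X_k=U_k\Sigma_kV_k^{\mathsf H}$ are compact SVDs of the Fourier slices of $\mathcal L^*$. Zero slices have empty factors. The data in (1) are the moments $\sum_k\bar z_k^{\,t}X_k$, $0\le t<K$.

In the *off-grid problem*, the $z_k$ are arbitrary distinct unknown points of the unit circle. One minimizes $\sum_j\|X_j'\|_*$ over all finite families of nodes and complex matrices with the given $K$ moments.

### 3.2 Local Coherence and the Pick Spread

Put $U=[U_0,U_1,\dots]$, $V=[V_0,V_1,\dots]$ and $Z=\operatorname{diag}(z_kI)$, with matching block sizes. Define
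$$\mathsf TM=Z^{\mathsf H}MZ,\qquad\nabla=1-\mathsf T.$$
The isometry $\mathsf T$ multiplies block $(k,l)$ by $\bar z_kz_l$. The kernel of $\nabla$ consists of the block-diagonal matrices. Write $\operatorname{dist}(M)$ for the spectral-norm distance from $M$ to this kernel. A subscript $J$ denotes restriction to a set $J$ of nodes. Restriction does not increase $\operatorname{dist}$.

**Definition 3.** *For an integer $m\ge1$, the local coherence $\eta(m)$ is the maximum of $\|W_J^{\mathsf H}W_J-I\|$ over $W\in\{U,V\}$ and all sets $J$ of nodes in an arc of length $2\pi/m$.*

**Definition 4.** *For $W\in\{U,V\}$, let $P_W$ have zero diagonal blocks and off-diagonal blocks $W_k^{\mathsf H}W_l/(1-\bar z_kz_l)$. The Pick matrix and its spread are*
$$P=P_V-P_U,\qquad\Lambda=2\operatorname{dist}(P).$$

These matrices are Hermitian, and $\nabla P_W=W^{\mathsf H}W-I$. The number $\Lambda$ is the value of a semidefinite program and does not depend on the singular values.

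**Definition 5.** *A Haar tensor of tubal rank $r$ has independent Haar matrices $U_k,V_k$ with $r$ orthonormal columns for $0\le k\le n/2$. They are real if $z_k$ is real and complex otherwise. The remaining slices follow by conjugation. The $r$ singular values of each slice are arbitrary positive numbers.*

By invariance, $\mathcal A*\mathcal B$ is a Haar tensor when $\mathcal A\in\mathbb R^{d_1\times r\times n}$ and $\mathcal B\in\mathbb R^{r\times d_2\times n}$ have i.i.d. standard Gaussian entries. This *Gaussian factor model* is the one used in the experiments of [Wang *et al.*, 2020].

## 4 Statistical Analysis

The first result is deterministic.

**Theorem 1** (The threshold is the Pick spread). *Let $0<\theta\le1/20$, and suppose $\eta(m)\le\theta^2$.*

*(a) If $K\ge(1+4\theta)\Lambda+27m/\theta$, then $\mathcal L^*$ is the unique solution of (1) with $\alpha=0$.*

*(b) If $\mathcal L^*$ is a solution of (1) with $\alpha=0$, then $(1-\pi K/n)\Lambda\le(1+36\theta)K+22m$.*

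*Both parts hold for the off-grid problem, where the factor $1-\pi K/n$ is omitted.*

**Remark 1.** Two rank-one slices show where $\Lambda$ comes from. The matrix $u_lv_k^{\mathsf H}$ is tangent to the rank-one matrices at both $X_k$ and $X_l$. Moving a multiple of it from one slice to the other changes the sum of nuclear norms at rate $|u_k^{\mathsf H}u_l-v_k^{\mathsf H}v_l|$. This first-order gain exists because the penalty still has slope one at the nonzero singular values. The effect of the move on the observed frames is only of relative order $K|z_k-z_l|$.

For Haar tensors, put
$$\beta=\frac1{d_1}+\frac1{d_2},\qquad\rho=(r+\log n)\beta.$$
We consider sequences of problems with
$$\rho\to0,\qquad n\sqrt\rho\to\infty.\tag{2}$$
The abbreviation w.h.p. means with probability tending to one.

**Theorem 2** (Square-root law). *For Haar tensors under (2), $K^\star/\Lambda\to1$ in probability. For each fixed $\gamma>0$, the ratio $\kappa=K^\star/(n\sqrt\rho)$ satisfies the following w.h.p.*

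*(a) $1/C\le\kappa\le C$.*

*(b) If $r=o(\log n)$, then $|\kappa-1/\pi|\le\gamma$.*

*(c) If $r/\log n\to\infty$, then $1-\gamma\le\kappa\le2/\sqrt3+\gamma$.*

**Remark 2.** For bounded tubal rank and $d_1=d_2=d$, the critical observed fraction is $(1+o(1))\pi^{-1}\sqrt{2\log n/d}$. In contrast, classical subspace identification recovers a Haar tensor in polynomial time from $O(n\rho+1)$ frames (§6.1). Under (2), TNN therefore loses an unbounded factor.

**Corollary 1** (Off-grid recovery). *Let $n\ge2$ and $\rho\le1/C$. Take any nodes with angular separation at least $2\pi/n$, and independent complex Haar matrices $U_k,V_k$ with at most $r$ columns. With probability at least $1-1/n$, the off-grid problem recovers all nodes and coefficients from $K\ge C(n\sqrt\rho+1)$ moments.*

Thus the required separation has order $\sqrt\rho/K$ in place of $1/K$.

Next we show that another convex regularizer cannot remove the square root.

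**Theorem 3** (Convex barrier). *Consider Haar tensors under (2) with $r/\log n\to\infty$, and fix $\gamma>0$. W.h.p. the following holds for all $K\le(1-\gamma)n\sqrt\rho$. If $f$ is any convex function invariant under left and right t-products with orthogonal tensors, then $\mathcal L^*$ is not the unique minimizer of $f$ under the constraints of (1).*

The function $f$ may weight the frequencies differently and may depend on $\mathcal L^*$. Finally, we quantify the effect of reducing the bias.

**Theorem 4** (Threshold of the $l_1-\alpha l_2$ metric). *Consider the Gaussian factor model under (2). For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that w.h.p. the following hold for all $\alpha=a\sqrt{rn}$ with $a\in[0,1]$.*

*(a) If $K\ge(1+\gamma)(1-a)\Lambda+C_\gamma(n\rho+1)$, then $\mathcal L^*$ is a strict local minimizer of (1).*

*(b) If $K\le(1-\gamma)(1-a)\Lambda-C_\gamma(n\rho+1)$, then $\mathcal L^*$ is not a local minimizer of (1).*

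**Remark 3.** For the usual choice $\alpha\le1$, part (b) shows that even global minimization of $f_\alpha$ gains nothing over TNN to first order. For $\alpha=\sqrt{rn}$, part (a) needs only $O(n\rho+1)$ frames, which is the order required by DoF counting when $r\ge\log n$. Part (a) is only a local statement. For large $\alpha$ the objective can be unbounded below on the feasible set.

## 5 Deterministic Analysis

### 5.1 A Matrix Large Sieve and the Optimality Conditions

**Lemma 1.** *Let $W\in\{U,V\}$ and $\eta=\eta(m)$. Some matrix $N$ with $\|N\|\le3\eta$ agrees with $W^{\mathsf H}W-I$ on all blocks whose nodes are less than $\pi/m$ apart. If $\eta\le1/3$, then for every set $E$ of $t$ consecutive integers and every $s\in\mathbb Z$,*
$$\Big\|\sum_{u\in E}\mathsf T^u(W^{\mathsf H}W)-tI\Big\|\le3\eta t+4m,\qquad\|P_W-\mathsf T^sP_W\|\le3\eta|s|+4m.\tag{3}$$

*Proof.* Cut the circle into $2m$ equal arcs. Let $N$ keep the blocks of $W^{\mathsf H}W-I$ whose nodes lie in the same or adjacent arcs. If $m=1$, then $\|N\|\le\eta$. Otherwise $N=N_1+N_2-N_0$, where $N_0$ keeps blocks within single arcs and $N_1,N_2$ keep blocks within the two pairings of adjacent arcs. Each is a direct sum of matrices of norm at most $\eta$.

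We may assume $E=\{0,\dots,t-1\}$. By (F3),
$$\sum_ug_\pm(u)\mathsf T^u(W^{\mathsf H}W)=(t\pm2m)I+\sum_ug_\pm(u)\mathsf T^uN.$$
Since $\sum_u|g_\pm(u)|\le t+2m$, the last sum has norm at most $3\eta t+2m$. Every $\mathsf T^u(W^{\mathsf H}W)$ is positive semidefinite, so these two expressions bound the sum over $E$ from above and below. This proves the first inequality. The second follows by telescoping $\nabla P_W=W^{\mathsf H}W-I$. ∎

For the rest of §5 assume $\eta(m)\le\theta^2$ and $\theta\le1/20$. Put $q=\lceil8m/\theta\rceil+1\le9m/\theta$ and $\phi(z)=q^{-1/2}(1,z,\dots,z^{q-1})^\top$. Define lifted matrices $\hat U,\hat V$ by their block columns
$$\hat V_k=\phi(z_k)\otimes V_k,\qquad\hat U_k=\phi(\bar z_k)\otimes U_k.$$
Their Gram matrices are
$$G_V=\frac1q\sum_{s=0}^{q-1}\mathsf T^s(V^{\mathsf H}V),\qquad G_U=\frac1q\sum_{s=0}^{q-1}\mathsf T^{-s}(U^{\mathsf H}U).$$
By (3), both are within $\theta$ of $I$. The same holds with $q-1$ in place of $q$.

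**Lemma 2.** *(a) If $v\ne0$ and $\phi(z)\otimes v\in\operatorname{ran}\hat V$, then $z=z_k$ and $v\in\operatorname{ran}V_k$ for some $k$. The analogous statement holds for $\phi(\bar z)\otimes u$ and $\hat U$.*

*(b) If $\Delta_k=U_kA_k^{\mathsf H}+B_kV_k^{\mathsf H}$ and $\sum_k\bar z_k^{\,t}\Delta_k=0$ for $0\le t\le2q-2$, then all $\Delta_k$ vanish.*

*Proof.* (a) Some $x$ satisfies $z^tv=VZ^tx$ for $0\le t<q$. Hence $VZ^t(Z-zI)x=0$ for $0\le t<q-1$. The lift of length $q-1$ is injective, so $Zx=zx$, and $v=Vx$ has the stated form. The proof for $U$ is the same.

(b) The block Hankel matrix $\mathbb H(\Delta)=\sum_k\phi(\bar z_k)\phi(z_k)^{\mathsf H}\otimes\Delta_k$ vanishes. It equals $\hat U\hat A^{\mathsf H}+\hat B\hat V^{\mathsf H}$, where $A$ is lifted like $V$ and $B$ like $U$. Since $\hat U$ and $\hat V$ are injective, $\operatorname{ran}\hat A\subseteq\operatorname{ran}\hat V$ and $\operatorname{ran}\hat B\subseteq\operatorname{ran}\hat U$. By (a), $\Delta_k=U_kM_kV_k^{\mathsf H}$ for some $M_k$. Then $\hat U\operatorname{diag}(M_k)\hat V^{\mathsf H}=0$, so every $M_k=0$. ∎

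We say that a polynomial $Q$ has *slope* $S=\operatorname{diag}(S_k)$ if
$$Q(z_k)V_k=U_kS_k,\qquad U_k^{\mathsf H}Q(z_k)=S_kV_k^{\mathsf H}\qquad\text{for all }k.\tag{4}$$
Equivalently, $Q(z_k)=U_kS_kV_k^{\mathsf H}+\Xi_k$ with $U_k^{\mathsf H}\Xi_k=0$ and $\Xi_kV_k=0$. We call $Q$ *strict* if $\|Q(z)v\|<\|v\|$ for all $|z|=1$ and $v\ne0$, except possibly when $z=z_k$ and $v\in\operatorname{ran}V_k$.

**Lemma 3.** *Let $S_k=I-\alpha\Sigma_k/\|\boldsymbol\sigma\|_2$.*

*(a) If $\mathcal L^*$ is a local minimizer of (1), some $Q$ of degree less than $K$ has slope $S$ and $\max_k\|Q(z_k)\|\le\max\{1,\|S\|\}$.*

*(b) If $K\ge2q-1$ and some strict $Q$ of degree less than $K$ has slope $S$, then $\mathcal L^*$ is a strict local minimizer.*

*Proof.* (a) The metric is a convex function minus a function that is smooth at $\mathcal L^*$. The first-order condition gives a tensor supported on the observed frames whose Fourier slices are $U_kS_kV_k^{\mathsf H}+\Xi_k$, with $\Xi_k$ as above and $\|\Xi_k\|\le1$. Its frames are the coefficients of $Q$.

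(b) Let a nonzero feasible direction have Fourier slices $\Delta_k$, and put $\Delta_k^\perp=(I-U_kU_k^{\mathsf H})\Delta_k(I-V_kV_k^{\mathsf H})$. Feasibility gives $\sum_k\operatorname{tr}Q(z_k)^{\mathsf H}\Delta_k=0$. The directional derivative of $nf_\alpha$ therefore satisfies
$$\sum_k\Big(\operatorname{Re}\operatorname{tr}(U_kS_kV_k^{\mathsf H})^{\mathsf H}\Delta_k+\|\Delta_k^\perp\|_*\Big)\ge\sum_k(1-\|\Xi_k\|)\|\Delta_k^\perp\|_*.$$
Strictness and Lemma 2(b) make this positive. By compactness it is bounded below by a positive multiple of the norm of the direction. The increment of the convex part is at least its directional derivative, and the smooth part has a second-order remainder. The claim follows. ∎

### 5.2 Construction of the Certificate

The following lemma builds an interpolant by moving one Gram matrix to another in small steps.

**Lemma 4.** *Let $Y_0,Y_1$ have block columns $Y_{0,k},Y_{1,k}$ and Gram matrices $G_0,G_1\succeq(1-\theta)I$. Suppose $G_0-G_1=\nabla M$ with $0\preceq M\preceq\lambda I$ and $\lambda>0$. Then some polynomial $F$ of degree at most $\lceil\lambda/(1-\theta)\rceil$ satisfies*
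$$\|F\|_\infty\le1,\qquad F(z_k)Y_{0,k}=Y_{1,k},\qquad Y_{1,k}^{\mathsf H}F(z_k)=Y_{0,k}^{\mathsf H}.$$

*Proof.* Put $p=\lceil\lambda/(1-\theta)\rceil$, $B=M/p$ and $G_x=(1-x)G_0+xG_1$. Then $B\preceq(1-\theta)I\preceq G_x$ for $x\in[0,1]$. For $x=j/p$ with $0\le j<p$, the matrices
$$\begin{bmatrix}(G_x-B)^{1/2}\\B^{1/2}\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}(G_x-B)^{1/2}\\B^{1/2}Z\end{bmatrix}$$
have Gram matrices $G_x$ and $G_x-\nabla B=G_{x+1/p}$. At $z=z_k$, the unitary matrix $\operatorname{diag}(I,zI)$ maps block column $k$ of the first to that of the second.

Matrices with equal Gram matrices differ by a constant partial isometry on the left. Let $F$ be the product of the $p$ degree-one factors and the partial isometries that connect them, starting at $Y_0$ and ending at $Y_1$. It has the first two properties.

The diagonal blocks of $G_0$ and $G_1$ agree, so the contraction $F(z_k)$ is isometric on $\operatorname{ran}Y_{0,k}$. Thus $F(z_k)^{\mathsf H}F(z_k)Y_{0,k}=Y_{0,k}$, which is the third property. ∎

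**Lemma 5.** *For every $c\in[0,1]$ there is a strict polynomial of slope $cI$ and degree less than $(1+4\theta)c\Lambda+27m/\theta$.*

*Proof.* For $c=0$ take $Q=0$. Suppose $c>0$. The matrix
$$P'=\frac1q\sum_{s=0}^{q-1}(\mathsf T^sP_V-\mathsf T^{-s}P_U)$$
satisfies $\nabla P'=G_V-G_U$, and $\|P'-P\|\le2\theta q$ by (3). Choose a Hermitian block-diagonal $D$ with $\|P-D\|=\Lambda/2$. Put $\lambda=\Lambda+4\theta q$ and $M=P'-D+\frac\lambda2I$. Then
$$\nabla M=G_V-G_U,\qquad0\preceq M\preceq\lambda I.$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{ran}\hat V$, and put $b=\min\{1,c\frac{1+\theta}{1-\theta}\}$. We construct $F$ of degree at most $\lceil b\lambda/(1-\theta)\rceil$ with
$$\|F\|_\infty\le1,\quad F=F\Pi,\quad F(z_k)\hat V_k=c\hat U_k,\quad\hat U_k^{\mathsf H}F(z_k)=c\hat V_k^{\mathsf H}.\tag{5}$$
If $b=1$, apply Lemma 4 to $\hat V,\hat U$ and multiply the result on the right by $c\Pi$.

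If $b<1$, put $b_\pm=(1\pm b)/2$ and
$$G_0=b_+G_V+b_-G_U,\qquad G_1=b_-G_V+b_+G_U.$$
Then $G_0-G_1=\nabla(bM)$ and $G_1-G_0=\nabla\big(b(\lambda I-M)\big)$. Lemma 4 gives $F_+$ from $G_0^{1/2}$ to $G_1^{1/2}$ and $F_-$ in the reverse direction. Define
$$\Phi=b_+G_1^{1/2}F_+G_0^{1/2}-b_-G_0^{1/2}F_-G_1^{1/2}.$$
We have $\|\Phi\|_\infty\le1+\theta$. Block column $k$ of $\Phi(z_k)$ is that of $b_+G_1-b_-G_0=bG_U$. Block row $k$ is that of $b_+G_0-b_-G_1=bG_V$. Both $\hat UG_U^{-1}$ and $\hat VG_V^{-1}$ have norm at most $(1-\theta)^{-1/2}$. Hence
$$F=\frac cb\,\hat UG_U^{-1}\Phi\,G_V^{-1}\hat V^{\mathsf H}$$
satisfies (5).

Now set
$$Q(z)=(\phi(z)^\top\otimes I)\,F(z)\,(\phi(z)\otimes I).$$
By (5), $Q$ has slope $cI$ and $\|Q(z)v\|\le\|\Pi(\phi(z)\otimes v)\|$. Lemma 2(a) shows that it is strict. Its degree is at most $\lceil b\lambda/(1-\theta)\rceil+2q-2<(1+4\theta)c\Lambda+3q$. ∎

### 5.3 A Matching Lower Bound on the Degree

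**Lemma 6.** *If $Q$ has degree less than $K$ and slope $S$, then*
$$2\operatorname{dist}(SP_V-P_US)\le\big((1+36\theta)K+22m\big)\|Q\|_\infty.$$

*Proof.* We may assume $\|Q\|_\infty=1$, so that $\|S\|\le1$. Put $F_j=U^{\mathsf H}Q_jVZ^j$. By (4),
$$\sum_jF_j=U^{\mathsf H}US,\qquad\sum_j\mathsf T^{-j}F_j=SV^{\mathsf H}V.$$
Therefore $M=\sum_j\sum_{s=1}^j\mathsf T^{-s}F_j$ satisfies $\nabla M=SV^{\mathsf H}V-U^{\mathsf H}US$. It differs from $SP_V-P_US$ by a block-diagonal matrix.

Let $p=\lceil K/\theta\rceil$ and $\mathsf A=p^{-1}\sum_{t=0}^{p-1}\mathsf T^t$. Write $M=M_1+M_2+M_3+M_4$, where
$$M_1=M-\mathsf AM,\qquad M_2=\mathsf A\Big(M-\sum_jjF_j\Big),$$
$$M_3=\mathsf A\sum_j\Big(j-\frac{K-1}2\Big)F_j,\qquad M_4=\frac{K-1}2\,\mathsf A(U^{\mathsf H}U)\,S.$$
By (3),
$$\|M_1\|\le2(3\theta^2p+4m)\le12\theta K+8m,\qquad\Big\|M_4-\frac{K-1}2S\Big\|\le\theta K+m.$$

Telescoping once more gives $M-\sum_jjF_j=\nabla M'$, where
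$$M'=\sum_{u=1}^K\sum_{t=0}^{K-1}(t+1)\,Z^uU^{\mathsf H}Q_{u+t}VZ^t.$$
This is the product of a block row, a Hankel section and a block column. By (F2) and (3), $\|M'\|\le K(2K+4m)$. Since $\mathsf A\nabla=(1-\mathsf T^p)/p$, we obtain $\|M_2\|\le4\theta K+m$.

Finally,
$$M_3=\frac1p\sum_{t=0}^{p-1}\sum_{u=0}^{p+K-1}Z^{-t}U^{\mathsf H}Q^\circ_{u-t}VZ^u.$$
By (F1), (F2) and (3),
$$\|M_3\|\le\frac K2\cdot\frac{(1+3\theta^2)(p+K)+4m}p\le\frac K2+\theta K+m.$$
The four bounds give $\operatorname{dist}(M)\le K/2+18\theta K+11m$. ∎

*Proof of Theorem 1.* Part (a) follows from Lemma 5 with $c=1$, Lemma 3(b) and convexity. Part (b) follows from Lemma 3(a), (F1) and Lemma 6 with $S=I$.

Lemmas 1, 2 and 4–6 hold for arbitrary nodes. For off-grid sufficiency, add the nodes of any competitor as zero slices and repeat the proof of Lemma 3(b). For off-grid necessity, note that the optimal value is a seminorm of the $K$ moments. A supporting functional at the true moments is a polynomial $Q$ of degree less than $K$ with $\|Q\|_\infty\le1$ and $\sum_k\operatorname{Re}\operatorname{tr}Q(z_k)^{\mathsf H}X_k=\sum_k\|X_k\|_*$. It has slope $I$, so Lemma 6 applies. ∎

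## 6 Analysis of Random Tensors

### 6.1 Coherence and Localization

**Lemma 7.** *Let $n\ge2$ and $\rho\le1/C$. For a Haar tensor, or in the setting of Corollary 1, the following holds with probability at least $1-1/n$:*
$$\eta(m)\le C_0\sqrt{n\rho/m}\qquad\text{for all integers }m\ge n\rho.\tag{6}$$

*Proof.* Realize $V_k=B_k(B_k^{\mathsf H}B_k)^{-1/2}$, where $B_k$ has Gaussian entries of variance $1/d_2$. For a set $J$ of $L$ nodes, $B_J$ is a column submatrix of $\Gamma O$. Here $\Gamma$ is as in (F4) with at most $2Lr$ columns, and $O$ is a fixed unitary matrix that combines real and imaginary parts. This representation also covers conjugate nodes.

Apply (F4) with $u=4\sqrt{\log n}$ and take a union bound over arcs. We obtain $\|B_J^{\mathsf H}B_J-I\|\le C\sqrt{L\rho}$ whenever $L\rho\le2$. In particular, $(B_k^{\mathsf H}B_k)^{-1/2}=I+O(\sqrt\rho)$, so the same bound holds for $V_J$. The argument for $U$ is identical. An arc of length $2\pi/m$ contains at most $2n/m$ nodes if $m\le n$, and at most one node otherwise. ∎

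We take $C_0\ge1$. On the event (6), the hypothesis of §5 holds with
$$m_\theta=\lceil C_0^2\theta^{-4}n\rho\rceil.\tag{7}$$

This justifies Remark 2. The first $2q-1=O(n\rho+1)$ frames give $\mathbb H(X)=\hat U\operatorname{diag}(\Sigma_k)\hat V^{\mathsf H}$, and hence $\operatorname{ran}\hat U$ and $\operatorname{ran}\hat V$. Lemma 2(a) then identifies every $\operatorname{ran}U_k$ and $\operatorname{ran}V_k$. By Lemma 2(b), a linear system determines the $X_k$.

Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\Psi_m$ multiply block $(k,l)$ by $\psi(m\arg(\bar z_kz_l))$, with the argument in $(-\pi,\pi]$. Let $m_0$ be the least power of two that is at least $\max\{1,9C_0^2n\rho\}$.

**Lemma 8.** *Suppose the nodes are $2\pi/n$-separated, $\rho\le1$ and (6) holds. For $W\in\{U,V\}$ and every power of two $m\ge m_0$,*
$$\|P_W-\Psi_mP_W\|\le C(\sqrt{n\rho m}+1),\qquad\|P_W\|\le C(n\sqrt\rho+1).\tag{8}$$

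*Proof.* Expanding $\psi(m\,\cdot)$ in a Fourier series gives $\Psi_m=\sum_sw_m(s)\mathsf T^s$, where
$$\sum_sw_m(s)=1,\qquad\sum_s|w_m(s)|\le C,\qquad\sum_s|s\,w_m(s)|\le Cm.$$
By (3), $\|P_W-\Psi_{m_0}P_W\|\le Cm_0\le C(\sqrt{n\rho m_0}+1)$.

Next, $\Psi_{2m}\Psi_m=\Psi_{2m}$, and $\|M-\mathsf T^sM\|\le|s|\,\|\nabla M\|$ for every $M$. With $N$ from Lemma 1, this gives
$$\|\Psi_mP_W-\Psi_{2m}P_W\|\le Cm\|\Psi_m(W^{\mathsf H}W-I)\|=Cm\|\Psi_mN\|\le C\sqrt{n\rho m}.$$
Summing over powers of two proves the first bound. For the second, take the least power of two $m\ge\max\{n,m_0\}$. Then $m\le Cn$ and $\Psi_mP_W=0$. ∎

Corollary 1 follows from (7), (8) and Theorem 1(a) with $\theta=1/20$.

### 6.2 Proof of Theorem 2

A *window* is a set of $L$ cyclically consecutive nodes, where $L$ stays fixed as $n\to\infty$. Differences $k-l$ are taken within the window. A window is *regular* if it lies in the open upper or lower half of the circle. Only $O(L)$ windows are not regular. GUE and GOE matrices are normalized to have off-diagonal variance one.

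**Lemma 9.** *Assume (2). A regular window $J$ can be coupled with a GUE matrix $G$ so that, with probability at least $1-n^{-2}$,*
$$P_{kl}=\frac{n\sqrt\beta}{2\pi}\cdot\frac{iG_{kl}}{k-l}+o(n\sqrt\rho)\qquad(k\ne l\text{ in }J).\tag{9}$$
*The error is in spectral norm and is uniform in $J$. If $r/\log n\to\infty$, then (9) also holds for the other windows, with $G$ a principal submatrix of a fixed unitary conjugate of a GOE matrix.*

*Proof.* We use the notation of Lemma 7, and implicit constants may depend on $L$. With the required probability, $V_k^{\mathsf H}V_l=B_k^{\mathsf H}B_l+O(\rho)$ for $k\ne l$.

For a regular window, the Bartlett decomposition gives $B_J^{\mathsf H}B_J=R^{\mathsf H}R$. Here $R$ is upper triangular, with independent complex Gaussian entries of variance $1/d_2$ above the diagonal. Gaussian and chi-square tail bounds give
$$\|R-I\|=O(\sqrt\rho),\qquad\max_j|R_{jj}-1|=O\big(\sqrt{\beta\log(nr)}+\rho\big).$$
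Thus $R^{\mathsf H}R=R+R^{\mathsf H}-I+O(\rho)$. Up to $O(\rho)$, its off-diagonal blocks are those of a GUE matrix divided by $\sqrt{d_2}$. Subtract the independent contribution of $U$, and use $(1-\bar z_kz_l)^{-1}=in/(2\pi(k-l))+O(1)$. This proves (9).

For the other windows, apply the real Bartlett decomposition to $\Gamma$ before conjugating by $O$. Replacing the diagonal by a Gaussian diagonal costs $O(\sqrt{\beta\log(nr)}+\rho)$. This is $o(\sqrt\rho)$ when $r/\log n\to\infty$. ∎

*Lower bounds.* Let $\Omega=\operatorname{diag}((-1)^kI)$ on a window $J$. Conjugation by $\Omega$ fixes block-diagonal matrices, so
$$\Lambda\ge2\operatorname{dist}(P_J)\ge\|P_J-\Omega P_J\Omega\|.\tag{10}$$

First take $L=2$. By (9), the right side is $\pi^{-1}n\sqrt\beta\,\|G_{k,k+1}\|+o(n\sqrt\rho)$. For large $n$, one half of the circle contains at least $n/5$ disjoint pairs, and these are independent. The squared modulus of an entry of $G_{k,k+1}$ is exponential with mean one. Its first column has norm at least $\sqrt r/2$ with probability bounded away from zero. Hence, w.h.p.,
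$$\Lambda\ge\frac{n\sqrt\beta}\pi\max\{\sqrt{\log n},\sqrt r/2\}-o(n\sqrt\rho).\tag{11}$$

Now suppose $r/\log n\to\infty$. For a regular window, the right side of (10) is $\pi^{-1}n\sqrt\beta\,\|Y'\|+o(n\sqrt\rho)$, where $Y'_{kl}=iG_{kl}/(k-l)$ for odd $k-l$ and $Y'_{kl}=0$ otherwise. Let $v_h$ be the sum of $s^{-2}$ over odd integers $|s|\le h$, so that $v_h\to\pi^2/4$.

Take $L>2jh+2$, and expand a diagonal entry of $\mathbb E(Y')^{2j}$ in the central block by Wick's formula. All terms are nonnegative, and each noncrossing pairing contributes at least $(rv_h)^j$. Therefore
$$\mathbb E\|Y'\|^{2j}\ge\frac1{j+1}\binom{2j}j(rv_h)^j.$$
The norm $\|Y'\|$ is a $1$-Lipschitz function of $G$ in the Frobenius norm. Choose $j$ and $h$ large, and apply Gaussian concentration and a union bound over windows. For every $\gamma>0$ we obtain an $L$ such that w.h.p.
$$2\operatorname{dist}(P_J)\ge(1-\gamma)n\sqrt\rho\qquad\text{for all regular windows of length }L.\tag{12}$$

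*Upper bounds.* Fix a large $h$, and take a power of two $m\in[n/h,2n/h)$. Put $\tilde P=\Psi_mP$. By (2) and (8), $\|P-\tilde P\|\le Cn\sqrt{\rho/h}$ for large $n$. The matrix $\tilde P$ has at most $2h$ nonzero cyclic block diagonals, and each block has norm at most $Cn\sqrt\rho$.

Sum over all $n$ windows of length $L$. The matrix $L^{-1}\sum_J\tilde P_J$ has blocks $(1-|k-l|/L)_+\tilde P_{kl}$, so it is within $Ch^2n\sqrt\rho/L$ of $\tilde P$. Every node belongs to $L$ windows. Hence $\|L^{-1}\sum_JM_J\|\le\max_J\|M_J\|$ for any Hermitian matrices $M_J$ supported on the windows. Apply this after centering each $\tilde P_J$ by a multiple of the identity on $J$. With $\operatorname{spr}=\lambda_{\max}-\lambda_{\min}$, and with $h$ and then $L$ large, we get
$$\Lambda\le\max_J\operatorname{spr}(\tilde P_J)+\gamma n\sqrt\rho.\tag{13}$$
Whenever (9) applies, $\tilde P_J=\frac{n\sqrt\beta}{2\pi}Y+o(n\sqrt\rho)$. Here $Y_{kl}=s_{kl}G_{kl}$, with $s_{kk}=0$ and $|s_{kl}|\le1/|k-l|$.

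Suppose $r=o(\log n)$. The seminorm $\operatorname{spr}$ is at most $\sqrt2\|\cdot\|_{\mathrm F}$, and a GUE matrix is a standard Gaussian vector for the Frobenius norm. Thus $\operatorname{spr}(Y)$ is $\sqrt2$-Lipschitz in $G$, and its mean is $O(\sqrt r)$. Its maximum over regular windows is at most $(2+o(1))\sqrt{\log n}$ w.h.p. The remaining $O(L)$ windows contribute $O(n\sqrt{\beta r})$ in probability, by (F4), which is negligible. Together, (11) and (13) give $\Lambda/(n\sqrt\rho)\to1/\pi$.

Suppose $r/\log n\to\infty$. For a projection $\Pi$ onto one block, $\mathbb E\,G\Pi G$ equals $rI$ in the GUE case and is within $1$ of $rI$ in the GOE case. Since $\sum_{s\ne0}s^{-2}=\pi^2/3$, we have $\|\mathbb EY^2\|\le r\pi^2/3+O(1)$. The covariance of the entries of $Y$ has norm at most $2$. By (F5) and concentration, w.h.p. every window has $\|Y\|\le(2\pi/\sqrt3+o(1))\sqrt r$. Now (13) gives $\Lambda\le(2/\sqrt3+2\gamma)n\sqrt\rho$, and (12) gives the lower bound in (c).

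*Conclusion.* For every $r$ allowed by (2), the bounds (8) and (11) show that $\Lambda$ has order $n\sqrt\rho$. For fixed $\theta$ we have $m_\theta=o(\Lambda)$ and $\Lambda=o(n)$. Theorem 1, with $\theta$ arbitrarily small, gives $K^\star/\Lambda\to1$. The estimates for $\Lambda$ then prove (a)–(c). ∎

### 6.3 Proof of Theorem 3

Work on the events (6) and (12), with $\gamma/2$ in place of $\gamma$ in (12). Suppose $\mathcal L^*$ is the unique minimizer of some $f$ as in the theorem.

Let $\mathcal O$ be the convex hull of the orbit of $\mathcal L^*$ under orthogonal t-products. Every Fourier slice is nonzero, so $\mathcal O$ is symmetric and spans the tensor space. It therefore has nonempty interior. Since $f\le f(\mathcal L^*)$ on $\mathcal O$, the feasible affine space meets $\mathcal O$ only at $\mathcal L^*$. That space has positive dimension, so it misses the interior of $\mathcal O$.

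Separation gives a nonzero tensor, supported on the observed frames, whose inner product is maximized over $\mathcal O$ at $\mathcal L^*$. Let $Q$ be its polynomial. Equality holds in von Neumann's trace inequality for each pair $Q(z_k),X_k$, so the two matrices have a simultaneous ordered SVD. Thus $Q$ has a Hermitian slope $S$ with
$$S_k\succeq\|\Xi_k\|I.$$

Normalize so that $\max_k\|Q(z_k)\|=1$. The maximum is attained at some $k_0$ on a unit vector $v\in\operatorname{ran}V_{k_0}$. One of the two windows adjacent to $k_0$ is regular; call it $J$. Since $K=o(n)$, (F1) and (6) give, for $k\in J$,
$$1-o(1)\le\|Q(z_k)v\|\le\|V_k^{\mathsf H}v\|+\|\Xi_k\|=o(1)+\|\Xi_k\|.$$
Hence $S_J=I+o(1)$. By (8) and (12),
$$2\operatorname{dist}(SP_V-P_US)\ge2\operatorname{dist}(P_J)-o(n\sqrt\rho)\ge(1-\gamma/2-o(1))n\sqrt\rho.$$
Lemma 6 and (F1) bound the left side by $(1+36\theta+o(1))K+o(n\sqrt\rho)$. For small fixed $\theta$ this contradicts $K\le(1-\gamma)n\sqrt\rho$. All error terms are uniform in $f$ and $K$. ∎

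### 6.4 Proof of Theorem 4

Apply (F4) to the Fourier slices of the two Gaussian factors. W.h.p. all $rn$ singular values are within a factor $1+O(\sqrt\rho)$ of a common value. The slope in Lemma 3 is then
$$S=(1-a)I+E,\qquad\|E\|\le\xi:=C_1a\sqrt\rho,$$
where $E$ is real and diagonal, and $\|S\|\le1$. Work also on (6). Fix a small $\theta$ depending on $\gamma$, and use $m=m_\theta$.

(a) The case $a=0$ is Theorem 1. For $a>0$, put
$$w=\theta a,\qquad c_0=\frac{1-a}{1-w},\qquad c_1=\frac\xi w=\frac{C_1\sqrt\rho}\theta.$$
Both $c_0$ and $c_1$ lie in $[0,1]$ for large $n$. The diagonal unitary matrix $\Theta=E/\xi+i(I-E^2/\xi^2)^{1/2}$ satisfies $E=\frac\xi2(\Theta+\Theta^{-1})$.

Let $Q_0$ be given by Lemma 5 with $c=c_0$. Let $Q_\pm$ be given by the same lemma with $c=c_1$ and with $U$ replaced by $U\Theta^{\pm1}$. This replacement preserves $\eta$, so (8) bounds the corresponding spreads by $C(n\sqrt\rho+1)$. Relative to the original $U$, the polynomials $Q_\pm$ have slopes $c_1\Theta^{\pm1}$. Hence
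$$Q=(1-w)Q_0+\frac w2(Q_++Q_-)$$
is strict and has slope $S$. Its degree is at most
$$\frac{1+4\theta}{1-\theta}(1-a)\Lambda+C_\theta(n\rho+1),$$
where $C_\theta$ depends only on $\theta$. Lemma 3(b) proves (a).

(b) Suppose $\mathcal L^*$ is a local minimizer and $K\le\Lambda$. Lemma 3(a), (F1) and Lemma 6 give
$$(1-\pi K/n)\,2\operatorname{dist}(SP_V-P_US)\le(1+36\theta)K+22m_\theta.$$
By (8), $2\operatorname{dist}(SP_V-P_US)$ differs from $(1-a)\Lambda$ by at most $2\xi(\|P_U\|+\|P_V\|)\le C(n\rho+1)$. Also, $K\Lambda/n\le\Lambda^2/n\le C(n\rho+1)$. Therefore
$$(1-a)\Lambda\le(1+36\theta)K+C_\theta(n\rho+1).$$
For $\theta$ small and $C_\gamma$ large, this excludes every $K$ in (b). ∎

## 7 Conclusion

Under local near-orthogonality, the number of consecutive frames needed by TNN is given by the spread of a Pick matrix. For Haar tensors in the regime (2), this yields a square-root law, with an exact constant at small tubal rank. At large tubal rank the law binds every convex orthogonally invariant regularizer. For Gaussian factors, the $l_1-\alpha l_2$ metric lowers the local threshold in proportion to the bias it removes.

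Three questions remain open. The constant at large tubal rank is only bracketed between $1$ and $2/\sqrt3$. We do not show that a descent method reaches the local minimizer of Theorem 4. The sensitivity to noise near the threshold is also not determined here.

## References

[Ball *et al.*, 1990] J. A. Ball, I. Gohberg, and L. Rodman. *Interpolation of Rational Matrix Functions*. Birkhäuser, 1990.

[Bandeira *et al.*, 2023] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234:419–487, 2023.

[Candès and Fernandez-Granda, 2014] E. J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Communications on Pure and Applied Mathematics*, 67(6):906–956, 2014.

[Davidson and Szarek, 2001] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366, 2001.

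[Ferreira Da Costa and Dai, 2018] M. Ferreira Da Costa and W. Dai. A tight converse to the spectral resolution limit via convex programming. In *ISIT*, 2018.

[Hariri, 2026] E. Hariri. Optimal matrix completion. *arXiv preprint arXiv:2611.40571*, 2026.

[Ho and Kalman, 1966] B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14:545–548, 1966.

[Kilmer *et al.*, 2013] M. E. Kilmer, K. Braman, N. Hao, and R. C. Hoover. Third-order tensors as operators on matrices: A theoretical and computational framework with applications in imaging. *SIAM Journal on Matrix Analysis and Applications*, 34(1):148–172, 2013.

[Liu and Zhang, 2023] G. Liu and W. Zhang. Recovery of future data via convolution nuclear norm minimization. *IEEE TIT*, 69(1):650–665, 2023.

[Lou and Yan, 2018] Y. Lou and M. Yan. Fast L1–L2 minimization via a proximal operator. *Journal of Scientific Computing*, 74(2):767–785, 2018.

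[Lu *et al.*, 2018] C. Lu, J. Feng, Z. Lin, and S. Yan. Exact low tubal rank tensor recovery from Gaussian measurements. In *IJCAI*, 2018.

[Moitra, 2015] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In *STOC*, 2015.

[Schmidt, 1986] R. O. Schmidt. Multiple emitter location and signal parameter estimation. *IEEE Transactions on Antennas and Propagation*, 34(3):276–280, 1986.

[Vaaler, 1985] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society*, 12(2):183–216, 1985.

[Wang *et al.*, 2020] A. Wang, G. Zhou, Z. Jin, and Q. Zhao. An L1-L2 variant of tubal nuclear norm for guaranteed tensor recovery. 2020.

[Yang and Xie, 2016] Z. Yang and L. Xie. Exact joint sparse frequency recovery via optimization methods. *IEEE TSP*, 64(19):5145–5157, 2016.

[Zhang and Aeron, 2017] Z. Zhang and S. Aeron. Exact tensor completion using t-SVD. *IEEE TSP*, 65(6):1511–1526, 2017.
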